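# ADS: Adjugate Data Selection and the Price of Harming No Validation Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based data selection can lower the average validation loss while doing worse than random selection on one validation cluster. We ask how much gain survives if this is forbidden. A selector is *harmless* if, whatever the cluster gradients are, its expected one-step gain over random selection is nonnegative on every cluster. We work in the first-order isotropic Gaussian model of SUADS, with $c$ labeled clusters whose noise has known scale in a common subspace of dimension $r\ge c$. For every configuration of gradients and all validation sizes, we determine the best rotation-averaged gain of a harmless selector, up to constants that depend only on $c$. It carries the attenuation factor $\det S/\det(S+\sqrt r I)$, where $S$ is the Gram matrix of the cluster gradients in standard-error units. Harmless selection therefore gains nothing when two clusters agree perfectly. One selector, **ADS**, attains the bound for all $S$ at once. When the smallest eigenvalue of $S$ is a large enough multiple of $\sqrt r$, a version of ADS comes within a factor $1-\epsilon$ of the best worst-cluster retention of any selector, harmless or not.

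## 1 Introduction

Targeted fine-tuning often selects training examples by their alignment with a validation gradient (Xia et al., 2024). The SUADS paper (Anonymous, 2027) quantifies the cost of estimating that gradient. In a Gaussian model, top-$K$ selection retains about

$$\Big(1+\frac{(r-1)\sigma^2}{m\|\mu\|^2}\Big)^{-1/2}\tag{1}$$

of the oracle's gain over random selection. Here $m$ is the validation size, $\mu$ is the true gradient, and the noise has variance $\sigma^2$ in each of $r$ directions.

The same paper observes that a global reference can hurt an individual cluster: one measured cluster has retention $-0.52$. It responds by reserving part of the budget for each cluster. However, a reserved quota does not rule out harm, because the other quotas also move the model. As an illustration, take that paper's Theorem 8(iii) with its reported $5\%$ budget, $13.4\%$ quota, own-quota retention $0.93$ and inter-cluster cosine $-0.64$. The plug-in retention of the same cluster is about $0.18(0.93)+0.89(-0.64)\approx-0.4$. This leaves a basic question: **how much gain can any selector keep if it must protect every cluster?**

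We answer it in the same model. The answer is simplest for $c$ clusters with equal size $m$, gradient norm $\|\mu\|$ and noise level $\sigma$, and with pairwise cosine $\zeta\ge0$. Up to constants depending on $c$, the best rotation-averaged retention of a harmless selector is

$$\Big(1+\frac{r\sigma^2}{m\|\mu\|^2}\Big)^{-1/2}\Big(1+\frac{\sqrt r\,\sigma^2}{m\|\mu\|^2(1-\zeta)}\Big)^{-(c-1)}.\tag{2}$$

The first factor is that of (1). The second is new, and it gets *worse* as the clusters agree more. At $\zeta=1$ any useful direction helps all clusters, yet every harmless selector gains exactly zero, however many validation examples it has.

Our contributions, in the model of Assumption 1 unless stated otherwise, are as follows.

- We prove an impossibility bound for all harmless selectors and every Gram matrix, of which (2) is a special case (Theorem 1(i)).
- We construct ADS, which is exactly harmless and matches the bound up to constants. For well-separated clusters it can be tuned to lose only a factor $1-\epsilon$ against unrestricted selectors (Theorem 1(ii), (iii)).
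- We determine, up to a constant in the exponent, how much harm must be tolerated to restore the gain on agreeing clusters with a strong signal (Theorem 2). We also give a harmless selector for arbitrary bounded validation gradients (Proposition 2).

## 2 Preliminaries

### 2.1 Preliminaries and Related Work on Per-Cluster Selection

A selector sees training updates $x_1,\dots,x_N$ and a set of validation gradients. It returns a possibly random set $\mathcal I$ of $K$ distinct indices, where $1\le K<N$. To first order, training on $\mathcal I$ reduces the loss of a cluster with population gradient $\mu_\ell$ by $\sum_{i\in\mathcal I}\langle x_i,\mu_\ell\rangle$.

Theorem 8 of Anonymous (2027) evaluates this quantity for two specific rules, global and clusterwise top-$K$ selection. BIDS (Dai et al., 2025) balances capabilities by a greedy rule, and Nayak et al. (2026) bound the generalization error of targeted selection. Inane et al. (2026) show that finding the best subset for classification can require a validation set larger than the training set. These works do not address a no-harm constraint.

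### 2.2 Other Related Work

Directions that conflict with no objective are central to multi-objective optimization (Désidéri, 2012; Quinton & Rey, 2024). With noisy gradients, the standard aggregators are biased and can fail to converge (Liu & Vicente, 2021; Zhou et al., 2022). Known remedies make the bias shrink, using growing batches or tracking (Fernando et al., 2023), or decouple estimates by double sampling (Chen et al., 2023). We instead require exact non-conflict in expectation at a fixed sample size, and optimize over all rules. To our knowledge, neither the determinant law nor a rule attaining it was known.

Several of our tools are classical. The analyticity argument in Lemma 2 follows Lehmann's (1952) proof that certain multiparameter hypotheses have no nontrivial unbiased test. Meeting an exact constraint by applying a differential operator to a bump function is Wijsman's (1958) method for similar tests, which we use through Stein's (1981) identity. The $\sqrt r$ scale and the chi-square calculation come from signal detection (Ingster & Suslina, 2003). Gaussian sample splitting is used as in Rasines & Young (2023). The new steps are a factorization that makes these detection costs multiply, and a norm bound that is uniform over all spectra and dimensions.

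## 3 Analysis of Harmless Data Selection

### 3.1 Main Results and the Determinant Factor

**Assumption 1 (Isotropic Gaussian clusters).** *The updates are i.i.d. $\mathcal N(\mu_t,\tau^2I)$ with $\tau>0$. Independently, cluster $\ell\in\{1,\dots,c\}$ supplies $m_\ell\ge1$ independent gradients from $\mathcal N(\mu_\ell,\sigma_\ell^2\Pi)$, with $\sigma_\ell>0$. The projector $\Pi$ has rank $r\ge c$, and its range contains every $\mu_\ell$. The selector knows $\Pi$, the $\sigma_\ell$ and the cluster labels, but not the $\mu_\ell$.*

This is the clustering model of Anonymous (2027), conditioned on cluster sizes and with a common noise subspace.

**Problem setup.** Identify the range of $\Pi$ with $\mathbb R^r$, and let $\hat\mu_\ell$ be the centroid of cluster $\ell$. Put

$$v_\ell=\frac{\sqrt{m_\ell}\,\mu_\ell}{\sigma_\ell},\qquad y_\ell=\frac{\sqrt{m_\ell}\,\hat\mu_\ell}{\sigma_\ell}.$$

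Let $V,Y\in\mathbb R^{r\times c}$ have these columns, and let $S=V^\top V$. The matrix $Y-V$ has i.i.d. standard Gaussian entries. Write $\gamma_{N,K}$ for the expected sum of the largest $K$ among $N$ independent standard Gaussians.

**Definition 1 (Harmless selector).** The *gain* and *retention* of a selector on cluster $\ell$ are

$$g_\ell(V)=\frac{\mathbb E\sum_{i\in\mathcal I}\langle x_i-\mu_t,v_\ell\rangle}{\tau\gamma_{N,K}},\qquad \rho_\ell(V)=\frac{g_\ell(V)}{\|v_\ell\|}\quad(v_\ell\ne0).$$

The expectation is over the pool, the validation data and the selector's randomness. The selector is *harmless* if $g_\ell(V)\ge0$ for all $V$ and all $\ell$.

*Remark.* Random selection has $\rho_\ell=0$, and the oracle for cluster $\ell$ has $\rho_\ell=1$. A selector could do well at one $V$ by favoring a hard-wired direction. We therefore bound the averages $\bar g(S)$ and $\bar\rho(S)$ over $UV$, where $U$ is uniform on $O(r)$. A selector is *invariant* if $g(V)=\bar g(S)$ for all $V$. Gaussian-pool rules that use only inner products are invariant.

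For a positive semidefinite $c\times c$ matrix $A$, define the ellipsoid

$$\mathcal E(A)=\{Aw:\ w^\top(A+rI)w\le1\}.$$

Its semi-axes are $\alpha/\sqrt{\alpha+r}$, where $\alpha$ ranges over the eigenvalues of $A$. The next result shows that $\mathcal E(S)$ is essentially a ceiling for all selectors.

**Proposition 1 (Unconstrained ceiling).** *Under Assumption 1, if $S\succ0$, every selector has $\bar g(S)=Sw$ for some $w$ with $w^\top(S+(r-c)I)w\le1$.*

For $c=1$, this says that no selector has $\bar\rho$ above (1). To state the main result, set

$$\tilde S=S+\sqrt r\,I,\qquad \Delta(S)=\frac{\det S}{\det\tilde S},\qquad b_\ell(S)=\max\{a_\ell:\ a\in\mathcal E(\tilde S),\ a\ge0\}.$$

**Theorem 1 (Determinant law).** *Under Assumption 1, there is a constant $C$ depending only on $c$ such that the following hold.*

1. *(i) **Impossibility.** Every harmless selector satisfies $\bar g(S)\in C\Delta(S)\,\mathcal E(\tilde S)$ for all $S$. In particular, $\bar g_\ell(S)\le C\Delta(S)\,b_\ell(S)$.*
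2. *(ii) **Attainment.** One harmless invariant selector satisfies $g_\ell(V)\ge C^{-1}\Delta(S)\,b_\ell(S)$ for all $V$ and all $\ell$.*
3. *(iii) **Well-separated clusters.** For every $\epsilon\in(0,1)$ there are $L_0=L_0(c,\epsilon)$ and a harmless invariant selector such that, whenever $\lambda_{\min}(S)\ge L_0\sqrt r$,*

$$\min_\ell\rho_\ell(V)\ \ge\ (1-\epsilon)\sup_{\text{all selectors}}\ \min_\ell\bar\rho_\ell(S).$$

*Proof Sketch.* If a positive combination of the $v_\ell$ is zero, the same combination of the gains is zero, so harmlessness forces every gain to vanish. Gains are analytic in $V$, so they vanish on *all* matrices of rank below $c$. In the eigenbasis of $S$, we can then subtract the no-signal distribution from every column but one without changing the gain. Each subtraction contributes a total variation distance of order $\lambda_j/(\lambda_j+\sqrt r)$, and these factors multiply.

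For attainment, note that $V^\top V\operatorname{adj}(S)a=(\det S)a$, which is nonnegative for $a\ge0$. Section 4 builds a bounded rule whose expectation has this form. Full proofs are in Appendices A.2 to A.4. □

**Implications.** By (i) and (ii), a single selector is within a constant of every harmless selector, on every cluster and at every $S$.

To obtain (2), let $S=\lambda((1-\zeta)I+\zeta\mathbf 1\mathbf 1^\top)$ with $\lambda=m\|\mu\|^2/\sigma^2$ and $0\le\zeta\le1$. The top eigenvalue $\lambda_+$ lies in $[\lambda,c\lambda]$, and the other $c-1$ eigenvalues equal $\lambda(1-\zeta)$. The longest axis of $\mathcal E(\tilde S)$ points along $\mathbf 1$, so $b_\ell$ is within a factor $\sqrt c$ of its length. Hence, up to constants depending on $c$,

$$\frac{\Delta(S)\,b_\ell(S)}{\sqrt\lambda}\asymp\sqrt{\frac{\lambda}{\lambda+r}}\,\Big(\frac{\lambda(1-\zeta)}{\lambda(1-\zeta)+\sqrt r}\Big)^{c-1},$$

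which is (2). Without the constraint, one can pool the clusters and apply the case $c=1$ to get the first factor alone. The second factor is thus the price of harmlessness.

Anonymous (2027) notes that its coherence test cannot reject the pieces of a coherent cluster. Theorem 1 shows what such a split costs under a per-cluster guarantee: if two pieces have the same population gradient, the gain on *every* cluster is zero.

### 3.2 Tolerated Harm

Suppose now that a small loss is allowed. Consider perfect agreement, $S=\lambda\mathbf 1\mathbf 1^\top$, and put $\Gamma=\lambda/\sqrt{\lambda+r}$. This is essentially the gain that (1) assigns to a single cluster. Let $\epsilon^\star$ be the infimum of those $\epsilon$ for which some selector has $\bar g_1(S)\ge\Gamma/2$ at this $S$, while $g_\ell(V)\ge-\epsilon$ for all $V$ and $\ell$.

**Theorem 2 (Necessary harm).** *Under Assumption 1 with $c\ge2$, there is $C=C(c)$ such that, whenever $\Gamma\ge C$,*

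$$e^{-C\Gamma^2}\le\epsilon^\star\le e^{-\Gamma^2/C}.$$

*Proof Sketch.* The lower bound is a quantitative form of the analytic continuation above. For the upper bound, choose a direction on one half of the data and test it on the other. See Appendix A.5. □

*Remark.* At a fixed $\Gamma\ge C$, the necessary harm is bounded below independently of the dimension. It decays quickly as the signal grows.

## 4 ADS

The selector has a tolerance $\eta\in(0,1/2]$ and constants $\omega,L$ that depend only on $c$ and $\eta$ (Appendix A.4). Put $\beta=L\sqrt r$. For $Q\succ0$ with eigenvalues $q_j$ and a symmetric matrix $H$, define

$$\|H\|_Q^2=\sum_{j,k}\frac{H_{jk}^2}{q_j+q_k},$$

with $H$ written in an eigenbasis of $Q$.

**Splitting.** Draw a standard Gaussian $r\times c$ matrix $\Xi$, and set

$$Y'=\sqrt\eta\,Y+\sqrt{1-\eta}\,\Xi,\qquad Y''=\sqrt{1-\eta}\,Y-\sqrt\eta\,\Xi.$$

These matrices are independent, with unit noise and means $\sqrt\eta\,V$ and $\sqrt{1-\eta}\,V$.

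**Target gains.** Compute $A=\frac{1-\eta}{\eta}(Y'^\top Y'-rI)+2\beta I$. If $A\not\succeq\beta I$, select at random. Otherwise choose $a=a(A)\in\mathcal E(A)\cap\mathbb R_+^c$ by one of two rules.

- The *averaged rule* takes the mean of the $c$ points that maximize $a_1,\dots,a_c$ over this set.
- The *balanced rule* maximizes $\min_\ell a_\ell/\sqrt{A_{\ell\ell}}$ over this set.

**Adjugate reference.** Let $D$ be the $r\times c$ matrix of commuting operators $D_{ij}=Y_{ij}-\partial/\partial Y_{ij}$. Define

$$\psi(Y)=\exp\Big(-\frac{\|Y^\top Y-rI-(A-2\beta I)\|^2_{A+rI}}{\omega^2}\Big),\qquad h=\frac{D\operatorname{adj}(D^\top D)\,a\,\psi}{\det A},\tag{3}$$

and set $f=(1-\eta)h(Y'')$. We prove that $\|f\|\le1$ always.

**Selection.** With probability $\|f\|$, take the $K$ largest scores $\langle x_i,f\rangle$. Otherwise select at random.

The vector $f$ is a combination of the columns of $Y''$, with coefficients computed from two $c\times c$ Gram matrices. ADS therefore scores the pool only once.

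Exact harmlessness does not depend on Gaussian validation noise. The next result covers the normalized gradients used in practice, although without an optimal rate.

**Proposition 2 (Bounded gradients).** *Keep the Gaussian pool. Let each cluster independently supply $3n$ i.i.d. gradients from an arbitrary unknown distribution on the unit ball, with mean $\mu_\ell$. There is a selector whose expected gain over random selection is nonnegative on every cluster, for every $n$ and all such distributions. If the $\mu_\ell$ are linearly independent, its worst-cluster retention tends, as $n\to\infty$, to the oracle value $\max_{\|u\|\le1}\min_\ell\langle u,\mu_\ell\rangle/\|\mu_\ell\|$.*

## 5 Conclusion

In the first-order Gaussian model, protecting every validation cluster has a price that we determine up to constants for each fixed number of clusters. The price is governed by the Gram determinant of the cluster gradients. It is negligible for the worst cluster when all eigenvalues are far above $\sqrt r$, and it removes the entire gain when the gradients are linearly dependent.

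## A Proofs

### A.1 Setup and Proof of Proposition 1

We write $\mathbb E_V$ for expectation when $Y$ has mean $V$. The letter $C$ denotes constants depending only on $c$. If $u$ is one coordinate of a uniform unit vector in $\mathbb R^p$, its odd moments vanish and

$$\mathbb E u^{2n}=\frac{(2n-1)!!}{p(p+2)\cdots(p+2n-2)}\le\frac{(2n-1)!!}{p^n}.\tag{4}$$

The following reduction uses the Gaussian regression argument of Anonymous (2027, Theorems 4 and 7).

**Lemma 1.** *The gain functions of selectors are exactly the functions $g(V)=V^\top F(V)$, where $F(V)=\mathbb E_Vf(Y)$ and $f$ is a measurable map into the unit ball of $\mathbb R^r$.*

*Proof.* Given a selector, put $f(Y)=\Pi\,\mathbb E[\sum_{i\in\mathcal I}(x_i-\mu_t)\mid Y]/(\tau\gamma_{N,K})$. Since $Y$ is sufficient, $f$ does not depend on $V$. For a unit vector $u$, the sum $\sum_{i\in\mathcal I}\langle x_i-\mu_t,u\rangle/\tau$ is at most the sum of the largest $K$ of $N$ standard Gaussians independent of $Y$. Hence $\|f\|\le1$.

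Conversely, top-$K$ selection along a unit vector $u$ has $\mathbb E\sum_{i\in\mathcal I}(x_i-\mu_t)=\tau\gamma_{N,K}u$, because the components orthogonal to $u$ are centered and independent of the scores. So the last step of ADS realizes any $f$. □

Replacing $f$ by $\mathbb E_UU^\top f(UY)$ replaces $g$ by $\bar g$ and preserves any uniform lower bound on the gains. In all impossibility proofs we therefore assume $f(UY)=Uf(Y)$ for $U\in O(r)$.

*Proof of Proposition 1.* The vector $F(V)$ is fixed by every orthogonal map that fixes $V$. Thus $F(V)=Vw$, where $w=S^{-1}V^\top F(V)$ is smooth in $V$.

Let $e$ be a unit vector orthogonal to the columns of $V$. Differentiate $\langle e,F(V+t\,ee_k^\top)\rangle=t\,w_k(V+t\,ee_k^\top)$ at $t=0$ to get

$$w_k=\mathbb E_V\big[\langle e,f\rangle\langle e,y_k\rangle\big].$$

The variables $\langle e,y_k\rangle$ are orthonormal, so Bessel's inequality gives $\mathbb E_V\langle e,f\rangle^2\ge\|w\|^2$. Sum this over $r-c$ orthonormal choices of $e$, and apply Jensen's inequality within the span of $V$. The result is $1\ge\mathbb E_V\|f\|^2\ge w^\top Sw+(r-c)\|w\|^2$. □

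### A.2 Proof of Theorem 1(i)

**Lemma 2.** *A harmless selector has $g(V)=0$ whenever $\operatorname{rank}V<c$.*

*Proof.* The case $c=1$ is trivial. Otherwise, fix a subspace $\mathcal H$ of dimension $c-1$ containing the columns of $V$. The function $F$ is a Gaussian convolution of a bounded function, so $g$ is real analytic on $\mathcal H^c$.

Consider the tuples in $\mathcal H^c$ that form a nondegenerate simplex with $0$ in its interior. They make up a nonempty open set. For each such tuple, $\sum_\ell\pi_\ell v_\ell=0$ with all $\pi_\ell>0$, so $\sum_\ell\pi_\ell g_\ell=0$. Harmlessness gives $g=0$ on this open set, and analyticity gives $g=0$ on $\mathcal H^c$. □

**Step 1: a product prior.** Choose $O\in O(c)$ with $O^\top SO=\operatorname{diag}(\lambda_1,\dots,\lambda_c)$. Put $f_O(Y)=f(YO^\top)$. For any $V^\circ\in\mathbb R^{r\times c}$,

$$V^{\circ\top}\mathbb E_{V^\circ}f_O=O^\top g(V^\circ O^\top).$$

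This vector is zero if $V^\circ$ has a zero column, by Lemma 2. It equals $O^\top\bar g(S)$ if $V^{\circ\top}V^\circ=\operatorname{diag}(\lambda_j)$.

Let $p=\lfloor r/c\rfloor\ge r/(2c)$, and fix $c$ mutually orthogonal subspaces of dimension $p$. Draw the columns $v_j^\circ$ independently, with $v_j^\circ$ uniform on the sphere of radius $\sqrt{\lambda_j}$ in the $j$th subspace.

**Step 2: factorization.** Write $\phi_v$ for the density of $\mathcal N(v,I_r)$. For every $k$,

$$(O^\top\bar g)_k=\int\Big\langle f_O(Y),\ \mathbb E\big[v_k^\circ\phi_{v_k^\circ}(y_k)\big]\Big\rangle\prod_{j\ne k}\Big(\mathbb E\phi_{v_j^\circ}(y_j)-\phi_0(y_j)\Big)\,dY.$$

To see this, expand the product. The term without $\phi_0$ is the left side. Every other term is an average over matrices with a zero column, and so it vanishes. Since $\|f_O\|\le1$,

$$|(O^\top\bar g)_k|\le\int\big\|\mathbb E[v_k^\circ\phi_{v_k^\circ}(y)]\big\|\,dy\ \prod_{j\ne k}\big\|\mathbb E\phi_{v_j^\circ}-\phi_0\big\|_{L^1}.\tag{5}$$

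**Step 3: the individual factors.** The first factor in (5) is the best rotation-averaged gain for one cluster in dimension $p$. By Proposition 1 it is at most $\lambda_k/\sqrt{\lambda_k+p-1}$. For $p=1$ it equals $\sqrt{\lambda_k}\,(2\Phi(\sqrt{\lambda_k})-1)\le\min(\sqrt{\lambda_k},\lambda_k)$, where $\Phi$ is the standard Gaussian distribution function. In all cases it is at most $\sqrt2\,\lambda_k/\sqrt{\lambda_k+p}$.

For the other factors, let $v,v'$ be independent copies of $v_j^\circ$. By (4), the chi-square divergence of the mixture from $\phi_0$ is

$$\mathbb E e^{\langle v,v'\rangle}-1\le e^{\lambda_j^2/(2p)}-1,$$

which is at most $\lambda_j^2/p$ when $\lambda_j\le\sqrt p$. The $L^1$ distance is at most $2$ and at most the square root of this divergence. It is therefore at most $4\lambda_j/(\lambda_j+\sqrt p)$.

**Step 4: conclusion.** Put $\tilde\lambda_k=\lambda_k+\sqrt r$, and note that $\tilde\lambda_k+r\le2(\lambda_k+r)$. Then

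$$|(O^\top\bar g)_k|\le C\frac{\lambda_k}{\sqrt{\lambda_k+r}}\prod_{j\ne k}\frac{\lambda_j}{\lambda_j+\sqrt r}\le\sqrt2\,C\,\Delta(S)\frac{\tilde\lambda_k}{\sqrt{\tilde\lambda_k+r}}.$$

The last fraction is the $k$th semi-axis of $\mathcal E(\tilde S)$. Hence $\bar g\in\sqrt{2c}\,C\Delta(S)\mathcal E(\tilde S)$. Since $\bar g\ge0$, the bound in terms of $b_\ell$ follows. □

### A.3 The Adjugate Reference

Take $L\ge2$, and put $\delta=\sqrt{r+\beta}/\beta\le\sqrt{2/L}\le1$. Suppose $\alpha_j\ge\beta$, and set $q_j=\alpha_j+r$ and $s_{ij}=\sqrt{q_i+q_j}$. Then

$$\frac1{\sqrt{q_j}}\le\delta,\qquad\frac{s_{ij}}{\sqrt{\alpha_i\alpha_j}}\le\sqrt2\,\delta,\qquad\frac{\sqrt{q_i}\,s_{ij}}{\alpha_i\sqrt{q_j}}\le\frac{q_i}{\alpha_i\sqrt{q_j}}+\frac{\sqrt{q_i}}{\alpha_i}\le2\delta.\tag{6}$$

Indeed, the bounds need only be checked at $\alpha_i=\alpha_j=\beta$, since each left side in the first two inequalities, and the middle expression in the third, decreases in $\alpha_i$ and $\alpha_j$.

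**Lemma 3.** *Fix $A\succeq\beta I$ and $a\in\mathcal E(A)$. The function $h$ in (3) satisfies*

$$V^\top\mathbb E_Vh=\frac{\det S}{\det A}\,\mathbb E_V[\psi]\;a\quad\text{for all }V,\qquad\sup_Y\|h(Y)\|\le1+C_1\delta,$$

*where $C_1$ depends only on $c$ and $\omega$.*

*Proof.* **Step 1: the exact expectation.** Stein's identity gives $\mathbb E_V[D_{ij}u]=V_{ij}\mathbb E_Vu$ for smooth $u$ whose derivatives of all orders grow at most polynomially. Applying it repeatedly yields $\mathbb E_Vh=V\operatorname{adj}(S)\,a\,\mathbb E_V\psi/\det A$. Multiplying by $V^\top$ proves the first claim.

**Step 2: coordinates.** The construction is unchanged under $(Y,A,a)\mapsto(YO,O^\top AO,O^\top a)$ for $O\in O(c)$. We may therefore take $A=\operatorname{diag}(\alpha_j)$. Put $Q=A+rI$ and $t_j=\alpha_j-2\beta$, so that $|t_j|\le\alpha_j$ and $|r+t_j|\le q_j$. Let $W=Y^\top Y$, and define the symmetric matrix $Z$ by

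$$W_{jk}=(r+t_j)I_{jk}+s_{jk}Z_{jk}.$$

Then $\psi=\exp(-\|Z\|_F^2/\omega^2)$.

Write $\mathcal O(x)$ for $x$ times a differential operator in $Z$ with polynomial coefficients, whose order, degree and numerical coefficients are bounded in terms of $c$. Such operators satisfy $\mathcal O(x)\mathcal O(x')=\mathcal O(xx')$. Treating $(W_{jk})_{j\le k}$ as independent variables, put

$$\nabla_{jk}=\nabla_{kj}=(1+I_{jk})\,\frac{\partial}{\partial W_{jk}}=\mathcal O(1/s_{jk}),\qquad J=I-\nabla.$$

**Step 3: the operator $M=D^\top D$.** Let $D_j$ be the $j$th column of $D$. For a function $u$ of $W$, the chain rule gives

$$D_ju=\sum_ky_kJ_{kj}u,\qquad D_i\cdot(y_ku)=\sum_lW_{kl}J_{li}u-rI_{ik}u.$$

So on functions of $W$,

$$M_{ij}=(W-rI)_{ij}-\sum_lW_{jl}\nabla_{li}-\sum_kW_{ki}\nabla_{kj}+\sum_{k,l}W_{kl}\nabla_{li}\nabla_{kj}+r\nabla_{ij}.$$

Substitute the expression for $W$. Because every $q_j\ge r\ge1$, we have

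$$\frac{r}{s_{ij}}\le\frac{q_j}{s_{ij}}\le s_{ij},\qquad\frac{s_{jl}}{s_{li}}\le s_{ij},\qquad\frac{q_k}{s_{ki}s_{kj}}\le1,\qquad\frac{s_{kl}}{s_{li}s_{kj}}\le1.$$

These bounds, and their versions with $i$ and $j$ exchanged, cover all derivative terms. Hence

$$M_{ij}=t_iI_{ij}+\mathcal O(s_{ij}).$$

**Step 4: rescaling.** Let $B=Q^{1/2}A^{-1}MQ^{-1/2}$. By (6), $B_{ij}=(t_i/\alpha_i)I_{ij}+\mathcal O(\delta)$. The entries of $B$ commute, and

$$\operatorname{adj}B=\frac{Q^{1/2}\operatorname{adj}(M)\,AQ^{-1/2}}{\det A}=\Lambda+\mathcal O(\delta),$$

where $\Lambda$ is a constant diagonal matrix with entries in $[-1,1]$. Since $a\in\mathcal E(A)$, we can write $a=AQ^{-1/2}z$ with $\|z\|\le1$. Therefore

$$h=\big(YQ^{-1/2}\big)\big(Q^{1/2}JQ^{-1/2}\big)\operatorname{adj}(B)\,z\,\psi.$$

The middle factor is $I+\mathcal O(\delta)$, because $\sqrt{q_k}/(\sqrt{q_j}\,s_{kj})\le\delta$. The first factor satisfies

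$$\|YQ^{-1/2}\|_{\rm op}^2=\|Q^{-1/2}WQ^{-1/2}\|_{\rm op}\le1+\sqrt2\,\delta\|Z\|_F.$$

It follows that, for some $C'$ depending on $c$ and $\omega$,

$$\|h\|\le(1+\delta\|Z\|_F)\big(1+C'\delta(1+\|Z\|_F)^{C}\big)e^{-\|Z\|_F^2/\omega^2}\le1+C_1\delta.\qquad\square$$

### A.4 Proof of Theorem 1(ii) and (iii)

Set $R^2=2c^2/\eta^3$ and $\omega^2=2(2c^2+R^2)/\eta$. Choose $L\ge\max(2,c)$ so that $\sqrt{2/L}\,\max(2R,C_1)\le\eta$. Lemma 3 then gives $\|f\|\le(1-\eta)(1+\eta)\le1$.

The maximizers in both target rules are unique, because the midpoint of two distinct ones would be interior to $\mathcal E(A)$ and could be improved. They are continuous in $A$ by the maximum theorem.

**Step 1: harmlessness.** Condition on $Y'$ and apply Lemma 3 to $Y''$, whose mean has Gram matrix $(1-\eta)S$. This gives

$$g(V)=(1-\eta)^{c+1/2}\det S\cdot\mathbb E\Big[\mathbf 1\{A\succeq\beta I\}\frac{\psi(Y'')}{\det A}\,a(A)\Big]\ge0.\tag{7}$$

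The expectation depends on $V$ only through $S$. Thus ADS is harmless and invariant.

**Step 2: accuracy of the first split.** In an eigenbasis of $S$, the $(j,k)$ entry of $Y^\top Y-rI-S$ has mean zero and variance $(1+I_{jk})(\lambda_j+\lambda_k+r)$. Put

$$A_*=(1-\eta)S+2\beta I,\qquad Q_*=A_*+rI,\qquad H=A-A_*.$$

Applying the variance formula to $Y'$, and using $\eta\le1-\eta$, gives $\mathbb E\|H\|_{Q_*}^2\le2c^2/\eta^2$. So the event $\mathcal G=\{\|H\|_{Q_*}\le R\}$ has probability at least $1-\eta$.

On $\mathcal G$, (6) shows that both $A_*^{-1/2}HA_*^{-1/2}$ and $\Theta=Q_*^{1/2}A_*^{-1}HQ_*^{-1/2}$ have Frobenius norm at most $2\delta R\le\eta$. Hence

$$(1-\eta)A_*\preceq A\preceq(1+\eta)A_*.\tag{8}$$

In particular $A\succeq\beta I$, and $Q=A+rI$ satisfies the same bounds relative to $Q_*$.

Suppose $A_*w=Aw'$. Then $Q_*^{1/2}w=(I+\Theta)Q_*^{1/2}w'$, so $\|Q^{1/2}w'\|\le(1-\eta)^{-2}\|Q_*^{1/2}w\|$. This gives the first inclusion in

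$$\mathcal E(A)\supseteq(1-\eta)^2\mathcal E(A_*)\supseteq(1-\eta)^3\mathcal E(\tilde S)\supseteq(1-\eta)^3\mathcal E(S).\tag{9}$$

The other two follow by comparing semi-axes, since $A_*$, $\tilde S$ and $S$ commute and $A_*\succeq(1-\eta)\tilde S$.

**Step 3: the bump is close to one.** The matrix in the exponent of $\psi(Y'')$ is $H''-H$, where $H''=Y''^\top Y''-rI-(1-\eta)S$. The matrix $H''$ is centered and independent of $Y'$, and $\mathbb E\|H''\|_{Q_*}^2\le2c^2$.

The norm $\|\cdot\|_Q^2$ is the quadratic form of the inverse of the map $X\mapsto QX+XQ$, and this map is monotone in $Q$. On $\mathcal G$ we have $Q\succeq Q_*/2$, so $\|\cdot\|_Q^2\le2\|\cdot\|_{Q_*}^2$. Therefore, on $\mathcal G$,

$$\mathbb E[\psi(Y'')\mid Y']\ge1-\frac{2(2c^2+R^2)}{\omega^2}=1-\eta.$$

By (8), $\det A\le(1-\eta)^{-c}\det A_*$ on $\mathcal G$. Restricting the expectation in (7) to $\mathcal G$ now yields

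$$g_\ell(V)\ge(1-\eta)^{2c+3}\,\frac{\det S}{\det A_*}\,\inf_{\mathcal G}a_\ell(A).\tag{10}$$

**Step 4: part (ii).** Take $\eta=1/2$ and the averaged rule. By (9), $a_\ell(A)\ge b_\ell(S)/(8c)$ on $\mathcal G$. Also $\det A_*\le(2L)^c\det\tilde S$. Substituting these into (10) proves (ii).

**Step 5: part (iii).** Take the balanced rule and $L_0=2L/\eta$. If $\lambda_{\min}(S)\ge L_0\sqrt r$, then $(1-\eta)S\preceq A_*\preceq S$. So $\det S/\det A_*\ge1$, and on $\mathcal G$ we have $(1-\eta)^2S\preceq A\preceq(1+\eta)S$.

Let $\varrho=\max_{a\in\mathcal E(S)}\min_\ell a_\ell/\sqrt{S_{\ell\ell}}$. By (9), the value of the balanced rule's objective is at least $(1-\eta)^4\varrho$ on $\mathcal G$. Hence $a_\ell(A)\ge(1-\eta)^5\varrho\sqrt{S_{\ell\ell}}$, and (10) gives

$$\min_\ell\rho_\ell(V)\ge(1-\eta)^{2c+8}\varrho.$$

On the other hand, $c\le\eta\lambda_{\min}(S)$ and $r\ge c$ imply $S+rI\preceq(1+\eta)(S+(r-c)I)$. By Proposition 1, every selector has $\min_\ell\bar\rho_\ell\le\sqrt{1+\eta}\,\varrho$. Choosing $\eta$ with $(1-\eta)^{2c+9}\ge1-\epsilon$ completes the proof. □

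### A.5 Proof of Theorem 2

**Step 1: lower bound.** Suppose $g_\ell\ge-\epsilon$ everywhere, with $\epsilon\le1$. For $\|v\|^2=\lambda$, put $G(s)=\langle v,F(v,sv,\dots,sv)\rangle$. At this configuration $g_1=G(s)$ and $g_2=sG(s)$, so $|G|\le\epsilon$ on $[-3,-1]$.

By invariance we may average $v$ over its sphere:

$$G(s)=\mathbb E_0\Big\langle f(Y),\ \mathbb E_v\Big[v\exp\Big(\Big\langle v,y_1+s\sum_{\ell\ge2}y_\ell\Big\rangle-\frac{(1+(c-1)s^2)\lambda}{2}\Big)\Big]\Big\rangle.$$

This extends $G$ to an entire function. Let $k=1+(c-1)|s|^2$, and let $X=\langle v,v'\rangle$ for independent copies $v,v'$. Cauchy–Schwarz and (4) give

$$|G(s)|^2\le\mathbb E[Xe^{kX}]\le\min\Big\{\lambda e^{k\lambda},\ \frac{k\lambda^2}{r}e^{k^2\lambda^2/(2r)}\Big\}.$$

Since $\min(\lambda,\lambda^2/r)\le2\Gamma^2$, we get $|G|\le e^{C\Gamma^2}$ on $|s|\le4$.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. There is an absolute $\theta\in(0,1)$ such that an entire function bounded by $B$ on $|s|\le4$, and by $\epsilon\le B$ on $[-3,-1]$, is bounded by $\epsilon^\theta B^{1-\theta}$ at $s=1$. Since $G(1)\ge\Gamma/2\ge1$, it follows that $\epsilon\ge e^{-C\Gamma^2/\theta}$.

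**Step 2: upper bound.** Split the data with $\eta=1/2$, and let $u=y_1'/\|y_1'\|$. Output $f=u$ if $\langle u,y_\ell''\rangle\ge\Gamma/8$ for all $\ell$, and $f=0$ otherwise. Given $u$ with $\langle u,v_\ell\rangle=-x<0$, the conditional gain on cluster $\ell$ is at least

$$-x\,\Phi\big(-\Gamma/8-x/\sqrt2\big)\ge-xe^{-x^2/4}e^{-\Gamma^2/128}\ge-e^{-\Gamma^2/128}.$$

Now consider perfect agreement as $\Gamma\to\infty$. Then $\lambda\ge\Gamma^2\to\infty$. By Chebyshev's inequality, uniformly in $r$, the ratios $\langle y_1',v\rangle/(\lambda/\sqrt2)$ and $\|y_1'\|^2/(\lambda/2+r)$ tend to $1$ in probability. So $\langle u,v\rangle\ge0.7\,\Gamma$ with probability tending to one, and all $c$ tests then pass with probability tending to one. The gain is at least $(0.7-o(1))\Gamma-1$, which exceeds $\Gamma/2$ for large $\Gamma$. □

### A.6 Proof of Proposition 2

In this proof, $V$ has columns $\mu_\ell$ and $S=V^\top V$. The converse part of Lemma 1 still realizes any reference $f$ with $\|f\|\le1$.

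**Step 1: the rule.** Use $n$ gradients per cluster to form the Gram matrix $\hat S$ of the centroids. If it is singular, output $0$. Otherwise let $a\ge0$ maximize $\min_\ell a_\ell/\sqrt{\hat S_{\ell\ell}}$ subject to $a^\top\hat S^{-1}a\le1$, and put $\chi=a/\det\hat S$.

Arrange the remaining gradients into independent matrices $X_t,X_t'$ for $t\le n$, each with one column per cluster. Set

$$\xi_t=\frac1nX_t\operatorname{adj}(X_t'^\top X_t)\,\chi.$$

Starting from zero, add $\xi_1,\xi_2,\dots$ in turn, as long as the current sum has norm at most $1-\|\chi\|_1/n$. Let $T\le n$ be the number of terms added, and let $f$ be their sum.

**Step 2: harmlessness.** For a unit vector $u$, cofactor expansion gives

$$\langle u,X\operatorname{adj}(X'^\top X)e_\ell\rangle=\det(X''^\top X),$$

where $X''$ is $X'$ with column $\ell$ replaced by $u$. By the Cauchy–Binet and Hadamard inequalities, this determinant has absolute value at most $1$. Hence $\|\xi_t\|\le\|\chi\|_1/n$ and $\|f\|\le1$.

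The determinant is also linear in each of its independent columns, so $\mathbb E[\xi_t\mid\chi]=V\operatorname{adj}(S)\chi/n$. The event $\{T\ge t\}$ is determined before $X_t,X_t'$ are used. Therefore

$$V^\top\mathbb Ef=\det S\cdot\mathbb E[T\chi]/n\ge0.$$

**Step 3: consistency.** If $S\succ0$, then $\chi\to a^\star/\det S$ in probability, where $a^\star$ is the maximizer for $S$. The unit vector $u^\star=VS^{-1}a^\star$ attains the oracle value. By Doob's inequality, $\max_{t\le n}\|\xi_1+\dots+\xi_t-(t/n)u^\star\|\to0$ in probability. Thus $T/n\to1$ and $f\to u^\star$ in probability, and bounded convergence gives the claim. □

## B Limitations

Our results concern one first-order step, and harmlessness holds in expectation, so an individual run can still hurt a cluster. The matching bounds assume isotropic Gaussian gradients, known noise scales and known labels. Their constants are not optimized and grow at least exponentially with $c$ in our proofs, so we do not settle the case of many clusters. Theorem 2 shows that the barrier at perfect agreement can be bypassed with exponentially small harm when the signal is strong. We have not evaluated ADS on language models.
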